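# Optimal log-concave sampling via stochastic subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus, Majewski and Miasojedow showed that a Langevin version of the stochastic subgradient method samples from a convex Lipschitz potential at the dimension-free rate which that method has in optimization. In optimization this rate is optimal. We determine the optimal rate for sampling. Suppose that the potential is $M$-Lipschitz, that the subgradient estimates have variance at most $D^2$, and that the initial law is within Wasserstein distance $R$ of the target. Up to logarithmic factors, $MR\delta^{-1}+D^2R^2\delta^{-3}$ queries are necessary and sufficient to reach total variation error $\delta$. For bounded noise the second term becomes $D^2R^2\delta^{-2}$. The algorithm is a bouncy particle sampler with one extra velocity coordinate subject to gravity. It uses no function values, and its query count does not depend on the dimension.

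## 1 Introduction

We study the cost of drawing a point from the probability measure on $\mathbb R^d$ with density
$$\pi(x)=e^{-U(x)}\Big/\int_{\mathbb R^d}e^{-U(x')}\,dx',$$
where $U$ is convex and $M$-Lipschitz, but possibly not differentiable. Logistic regression with a Laplace prior is a standard example. With a large data set, one often has only unbiased estimates of subgradients of $U$, with variance at most $D^2$.

For this situation Durmus, Majewski and Miasojedow [12, Section 4.1] introduced Stochastic Sub-Gradient Langevin Dynamics (SSGLD). They analyzed it as a subgradient method for the free energy on Wasserstein space. From a start at Wasserstein distance $R$ from $\pi$, it reaches Kullback–Leibler error $\varepsilon$ in order $(M^2+D^2)R^2\varepsilon^{-2}$ steps, in any dimension. For minimizing a non-smooth convex function in high dimension, the same expression is the exact complexity [22]. In particular, noise smaller than $M$ costs nothing there. We ask whether this part of the analogy also holds. With the same oracle and the same initial information, what is the best possible rate, and how much noise is free?

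Later work has sharpened the bias bounds of [12] for smooth potentials [24, 25]. For Lipschitz potentials, the best dimension-free bounds we know of combine the proximal sampler [16, 8] with the subroutines of [14, 13]. They use function values and remain quadratic in $M$. Accelerated convergence in relative entropy is known for continuous-time dynamics [17, 20], and accelerated algorithms are given in [7, 27]. These results assume a smooth potential and exact gradients, and the query counts depend on $d$. The cost of gradient noise is studied in [5, 6, 23]. In particular, [6] shows that a variance bound alone forces a factor $1/\delta$ which light tails avoid.

Table 1 gives the answer. The dependence on $M$ is linear, so non-smooth sampling can be accelerated although non-smooth minimization cannot. The dependence on $D$ remains quadratic. At fixed accuracy, noise is therefore free only while $D^2\lesssim M/R$.

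| | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| [12] | subgradients, variance $D^2$ | $(M^2+D^2)R^2\delta^{-4}$ | – |
| [8] with [13, 14] | includes function values | $M^2R^2\delta^{-2}$ | – |
| This paper | subgradients, variance $D^2$ | $MR\delta^{-1}+D^2R^2\delta^{-3}$ | same |
| This paper | subgradients, noise at most $D$ | $MR\delta^{-1}+D^2R^2\delta^{-2}$ | same |

*Table 1: Queries needed for total variation error $\delta$, up to logarithmic factors.*

We make two contributions.

- We give an accelerated sampler that uses only stochastic subgradients. Its analysis rests on a one-step inequality for the free energy, in the spirit of [12], for laws lifted to the graph of the potential.
- We prove lower bounds that match in all four parameters $M,D,R,\delta$.

Section 2 describes the sampler for a target with a Gaussian factor, and Section 3 proves its convergence. Section 4 returns to the setting of SSGLD and states the upper and lower bounds. Section 5 discusses what remains open. Technical proofs are collected in Section 6 and Appendix A.

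### Notations and conventions

We write $\|\cdot\|$ for the Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_2$ for $L^2$ norms, and $u_\pm=\max(\pm u,0)$. The standard Gaussian law in any dimension is $\gamma$. In the product $2\pi$, the symbol $\pi$ is the number. The letters $c,C$ denote positive absolute constants.

We set $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. For a law with finite second moment, $\mathscr H(\mu)=\int\mu\log\mu$ if $\mu$ has a density, and $\mathscr H(\mu)=+\infty$ otherwise. This functional is lower semicontinuous for $W_2$. Inside $\mathscr H$ and $W_2$, a random variable stands for its law.

We use Brenier's theorem and Kantorovich duality. We also use that a $1$-strongly log-concave law $\varpi$ satisfies $\operatorname{Var}_\varpi(h)\le\varpi(\|\nabla h\|^2)$ and $W_2^2(\mu,\varpi)\le2\operatorname{KL}(\mu|\varpi)$. See [26] for these facts.

## 2 A bouncy particle sampler with gravity

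In this section and the next, the target is
$$\varpi(x)\propto\exp\{-f(x)-\|x\|^2/2\}.$$
The sampler has two parameters, a gravity $a$ and a cap $b\ge2$. Below, $\kappa\in(0,1/3)$ is a small absolute constant, fixed in the proof of Proposition 2.

**A1.** *The function $f$ is convex and $G$-Lipschitz. There are a random variable $Z$ and a measurable map $\Gamma$ such that, for all $x$,*
$$g(x):=\mathbb E_Z\Gamma(x,Z)\in\partial f(x),\qquad \mathbb E_Z\|\Gamma(x,Z)-g(x)\|^2\le\sigma^2,\qquad\|\Gamma(x,Z)\|\le a .$$
*Moreover $\kappa a\ge1+G+b\sigma^2$ and $8ab\,e^{-b^2/2}\le1$.*

> **Algorithm 1 (one epoch, started from $x$).**
>
> 1. Draw $w=(v,\zeta)\in\mathbb R^d\times\mathbb R$ from $\gamma$, and draw $\tau$ with density $(2-t)/2$ on $[0,2]$.
> 2. For time $\tau$, follow the explicit flow $\dot x=v$, $\dot v=-x$, $\dot\zeta=-a$.
> 3. During this time, at each point of a Poisson process of rate $2ab$, draw a fresh $Z$ and set
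> $$N=(\Gamma(x,Z),-a),\qquad u=\langle N,w\rangle/\|N\|.$$
> With probability $\|N\|\min(u_+,b)/(2ab)$, replace $w$ by $w-(u+\xi)N/\|N\|$. Here $\xi$ is a fresh variable with density $\xi e^{-\xi^2/2}$ on $\mathbb R_+$.
> 4. Return $x$.

Let $K$ be the Markov kernel of one epoch. Bounces occur with intensity $\|N\|\min(u_+,b)$, averaged over $Z$. In the analysis we also use the *uncapped* process, which has intensity $\|N\|u_+$. Its epoch kernel is $\bar K$.

Several ingredients are borrowed. Bounces against subsampled gradients come from [2], the harmonic flow from [1], and the resampling of the normal velocity from [19]. Velocity jumps that approximate a Hamiltonian force appear in [21]. The feature we add is the persistent coordinate $\zeta$ with its constant drift.

For the analysis only, introduce a height $y$ with $\dot y=\zeta$. Let $\mathfrak m$ denote either $\varpi\otimes\gamma$, for the state $(x,w)$, or $\varpi\otimes\mathrm{Leb}\otimes\gamma$, for the state $(x,y,w)$.

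**Lemma 1.** *Assume A1.*

*a) The uncapped process is non-explosive and leaves $\varpi\otimes\gamma$ invariant.*

*b) Start the capped process from a law $p_0\mathfrak m$ with finite second moment and with $\int p_0|\log p_0|\,d\mathfrak m<\infty$. Its law at time $t\le2$ has a density $p_t$ with respect to $\mathfrak m$, and*
$$\int p_t\log p_t\,d\mathfrak m\le\int p_0\log p_0\,d\mathfrak m+1.$$

*c) If $\mu\le B\varpi$, then $\|\mu K^j-\mu\bar K^j\|_{\rm TV}\le4jaBe^{-b^2/2}$.*

*Proof.* See Section 6.1. ∎

To see the role of $\zeta$, we compute the mean force. Put
$$\theta(u)=\min(u_+,b)\,(u+\mathbb E\xi)\ge0,\qquad \bar\theta=\mathbb E_Z\theta(u),\qquad\mathsf e=\mathbb E_Z[\theta(u)(\Gamma-g)].$$
Then $w_t-\int_0^t\mathsf F(x_s,w_s)\,ds$ is a martingale, where
$$\mathsf F=\big(-x-\bar\theta g-\mathsf e,\ \ a(\bar\theta-1)\big).\tag{1}$$
The same formulas hold for the uncapped process, with $u_+$ in place of $\min(u_+,b)$.

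Let $\bar N=(g,-a)$ and $\bar u=\langle\bar N,w\rangle/\|\bar N\|$. Since $\|N\|u=\|\bar N\|\bar u+\langle\Gamma-g,v\rangle$ and $\|N\|\ge a$,
$$\mathsf e=\mathbb E_Z[(\theta(u)-\theta(\bar u))(\Gamma-g)],\qquad a|u-\bar u|\le|\langle\Gamma-g,v\rangle|+\|\Gamma-g\|\,|\bar u|.\tag{2}$$
So the noise enters the force only at second order.

The subgradient enters (1) with a weight $\bar\theta$, which need not average to $1$ away from equilibrium. Convexity then leaves an error $(\bar\theta-1)(f(x')-f(x))$, where $x'$ is a comparison point. For the usual bouncy particle sampler, a defect of this kind is treated by a cutoff in [18]. Here $a(\bar\theta-1)$ is the mean acceleration of $y$, and the error will cancel once the height is included in the transport cost.

## 3 Main results for the sampler

We first show that the relative entropy falls geometrically to order $\log a$. We then show that a start with bounded density converges geometrically. The two statements together give high accuracy.

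**Proposition 2.** *Assume A1. For every probability measure $\mu$,*
$$\operatorname{KL}(\mu K|\varpi)\le\tfrac78\operatorname{KL}(\mu|\varpi)+C\log a .$$

We differentiate a squared Wasserstein distance twice. This idea is due to [17, 20] for smooth dynamics, and the triangular law of $\tau$ appears in [20]. Adding a height variable is classical in log-concave sampling; see for instance [15].

Fix $\mu$ with $H=\operatorname{KL}(\mu|\varpi)<\infty$. Set $\Lambda=4H+6$, and normalize $f$ so that $\varpi(f)=0$. The *lift* of the law of $x$ is the law of $(x,(f(x)+\upsilon)/a)$, where $\upsilon$ is independent and uniform on $[0,1]$.

Let $\varpi'$ be $\varpi$ conditioned on a ball. Take the ball large enough that it has mass at least $1/2$ and that $W_2^2(\mu,\varpi')\le2H+1$. Let $\nu$ be the lift of $\varpi'$, which has compact support.

Run the capped process on $[0,2]$, with $q_0=(x_0,y_0)$ drawn from the lift of $\mu$ and with $w_0\sim\gamma$ independent. Let $\rho_t$ be the law of $q_t=(x_t,y_t)$, and define
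$$\phi(t)=W_2^2(\rho_t,\nu),\qquad I_t=\mathbb E\operatorname{KL}\big(\mathrm{Law}(w_t\,|\,q_t)\,\big|\,\gamma\big),\qquad\mathscr F(\rho)=\mathscr H(\rho)-\int\log\varpi(x)\,d\rho .$$
The chain rule for entropy, Lemma 1b) and the definition of the lift give
$$I_t+\mathscr F(\rho_t)\le H+\log a+1,\qquad\mathscr F(\nu)\le\log(2a),\qquad\phi(0)\le(1+\kappa^2)(2H+1).\tag{3}$$
Second moments are bounded on $[0,2]$, so $I_t$ and $\mathscr H(\rho_t)$ are bounded there too.

Lemma 1b) without the height shows that $(x_t,w_t)$ has relative entropy at most $H+1$. For $\Sigma\succeq0$ with trace at most $1$ we have $\int e^{\langle w,\Sigma w\rangle/4}d\gamma\le\sqrt2$. The variational formula for entropy therefore gives, for every measurable $\Sigma(x)\succeq0$,
$$\mathbb E\langle w_t,\Sigma(x_t)w_t\rangle\le\Lambda\sup_x\operatorname{tr}\Sigma(x).\tag{4}$$
The Poincaré and Talagrand inequalities give $\|f(x_t)\|_2\le G+G\sqrt{2(H+1)}$. Using also $\mathbb E\zeta_t^2\le\Lambda$, we obtain
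$$\mathbb Ef(x_t)^2\le G^2\Lambda,\qquad\mathbb Ey_t^2\le9\Lambda,\qquad\int y^2d\nu\le4\kappa^2.\tag{5}$$

**Lemma 3.** *Let $A_t$ be bounded and measurable. Suppose that $\mathbb E\langle q_t-q',\mathsf F(x_t,w_t)\rangle\le A_t$ for every random variable $q'$ with law $\nu$. Then*
$$\phi(2)\le\phi(0)+2\int_0^2(2-t)\{2I_t+\mathscr H(\nu)-\mathscr H(\rho_t)+A_t\}\,dt .$$

*Proof.* See Section 6.2. ∎

**Lemma 4.** *Let $L_t=\mathbb E[(\bar\theta-1)(ay_t-f(x_t))]$. For every $q'$ with law $\nu$,*
$$\mathscr H(\nu)-\mathscr H(\rho_t)+\mathbb E\langle q_t-q',\mathsf F\rangle\le\mathscr F(\nu)-\mathscr F(\rho_t)+1+18\kappa^2\Lambda+L_t .\tag{6}$$
*Moreover,*
$$2\int_0^2(2-t)L_t\,dt\le\phi(2)+17\kappa\Lambda.\tag{7}$$

*Proof.* Write $q'=(x',y')$, where $ay'=f(x')+\upsilon'$ and $\upsilon'\in[0,1]$. Completing the square gives
$$\langle x'-x,\,x+\mathsf e\rangle\le\tfrac12\big(\|x'\|^2-\|x\|^2+\|\mathsf e\|^2\big).$$
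Since $f$ is convex and $\bar\theta\ge0$,
$$\begin{aligned}\bar\theta\langle g,x'-x\rangle+a(\bar\theta-1)(y-y')&\le\bar\theta\{f(x')-f(x)\}+(\bar\theta-1)\{ay-f(x')-\upsilon'\}\\&\le f(x')-f(x)+(\bar\theta-1)\{ay-f(x)\}+1 .\end{aligned}$$
By (1), the two left-hand sides add up to $\langle q-q',\mathsf F\rangle$.

The function $\theta$ is $3b$-Lipschitz, so (2) gives $\|\mathsf e\|^2\le9b^2\sigma^2\,\mathbb E_Z|u-\bar u|^2$. Again by (2), $\mathbb E_Z|u-\bar u|^2$ is a quadratic form in $w$ with trace at most $4\sigma^2/a^2$. Hence (4) gives $\mathbb E\|\mathsf e\|^2\le36\kappa^2\Lambda$. This proves (6).

Now let $m(t)=\mathbb E[\zeta_t(y_t-f(x_t)/a)]$, so that $m(0)=0$. The function $t\mapsto f(x_t)$ is locally Lipschitz, and the subgradient inequality shows that its derivative is $\langle g(x_t),v_t\rangle$ almost everywhere. By (1) and (4),
$$m'(t)=L_t+\mathbb E\big[\zeta_t^2-\zeta_t\langle g,v_t\rangle/a\big]\ge L_t-\frac{\mathbb E\langle g,v_t\rangle^2}{4a^2}\ge L_t-\frac{\kappa^2\Lambda}4 .$$
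Integrate by parts and use $\dot y=\zeta$, (4) and (5):
$$2\int_0^2(2-t)L_t\,dt\le2\int_0^2m(t)\,dt+\kappa^2\Lambda\le\mathbb Ey_2^2+5\kappa\Lambda .$$
Finally, an optimal coupling and (5) give $\phi(2)\ge\mathbb E(y_2-y')^2\ge\mathbb Ey_2^2-12\kappa\sqrt\Lambda$. This proves (7). ∎

*Proof of Proposition 2.* Insert Lemma 4 into Lemma 3. The term $\phi(2)$ cancels, which leaves
$$0\le\phi(0)+4\,\mathbb E_\tau\big[2I_\tau+\mathscr F(\nu)-\mathscr F(\rho_\tau)\big]+4+C\kappa\Lambda .$$
Let $H_t$ be the relative entropy of the law of $x_t$ with respect to $\varpi$. The differential entropy of $y_t$ given $x_t$ is at most $\frac12\log(2\pi e\,\mathbb Ey_t^2)$. Hence $\mathscr F(\rho_t)\ge H_t-C\log\Lambda$. With (3), this yields
$$12\,\mathbb E_\tau H_\tau\le10H+C\kappa\Lambda+C\log(a\Lambda).$$
For $\kappa$ small enough, the right-hand side is at most $\frac{21}2H+C\log a$. By convexity of relative entropy, $\operatorname{KL}(\mu K|\varpi)\le\mathbb E_\tau H_\tau$. ∎

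The term $\log a$ comes from the entropy of the height. We remove it by an $L^2$ argument based on the divergence equation, as in [4]. The new requirement is that the solution be almost tangent to the graph of $f/a$.

For $\beta=(\beta_1,\beta_2):\mathbb R^d\to\mathbb R^d\times\mathbb R$, write $\operatorname{div}_\varpi\beta_1=\operatorname{div}\beta_1-\langle x+g,\beta_1\rangle$.

**Lemma 5.** *Assume A1. For every $h\in L^2(\varpi)$ with mean zero, there is $\beta\in H^1(\varpi)$ such that*
$$\operatorname{div}_\varpi\beta_1=h,\qquad\|\beta\|_2+\|\nabla\beta\|_2+\|\langle\bar N,\beta\rangle\|_2\le C\|h\|_2 .$$

*Proof.* See Section 6.3. ∎

**Proposition 6.** *Assume A1. If $d\mu/d\varpi$ is bounded, then $\chi^2(\mu\bar K|\varpi)\le(1-c)\,\chi^2(\mu|\varpi)$.*

*Proof.* Let $1+h_t$ be the density of the uncapped process at time $t$ with respect to $\varpi\otimes\gamma$. By invariance, $h_t$ is uniformly bounded and $\|h_t\|_2\le\|h_0\|_2$. Let $1+h$ be the density of $\mu\bar K$ with respect to $\varpi$. Then $h$ is the orthogonal projection of $(\tau,x,w)\mapsto h_\tau(x,w)$ onto functions of $x$, so
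$$\Delta^2:=\mathbb E_\tau\|h_\tau-h\|_2^2\le\|h_0\|_2^2-\|h\|_2^2 .$$

For $\beta\in C_c^\infty$, let $\Psi=\langle\beta(x),w\rangle$. By (1), the generator maps $\Psi$ to $\operatorname{div}_\varpi\beta_1+\mathcal R$, where
$$\mathcal R=\{\langle(\nabla\beta)v,w\rangle-\operatorname{div}\beta_1\}-(\bar\theta-1)\langle\bar N,\beta\rangle-\langle\mathsf e,\beta_1\rangle .$$
Without the cap, $\int\theta\,d\gamma=1$. So both $\Psi$ and $\mathcal R$ have mean zero in $w$ for each $x$.

We have $|\theta(u)-\theta(\bar u)|\le(|u|+|\bar u|+2)|u-\bar u|$. Gaussian moments, Minkowski's inequality and (2) then give $\|\mathsf e\|_{L^2(\gamma)}\le C\sigma^2/a\le C$ and $\|\bar\theta-1\|_{L^2(\gamma)}\le C$ for each $x$. Therefore
$$\|\mathcal R\|_2\le C\big(\|\nabla\beta\|_2+\|\langle\bar N,\beta\rangle\|_2+\|\beta\|_2\big).$$

Write $(\cdot,\cdot)$ for the inner product of $L^2(\varpi\otimes\gamma)$. Since $(h_0,\Psi)=0$, Dynkin's formula gives
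$$\int_0^2(2-t)^2\,(h_t,\operatorname{div}_\varpi\beta_1+\mathcal R)\,dt=2\int_0^2(2-t)\,(h_t,\Psi)\,dt .$$
As $h_t$ is bounded, this extends by density to $\beta\in H^1(\varpi)$. Take $\beta$ from Lemma 5 and write $h_t=h+(h_t-h)$. We obtain $\frac83\|h\|_2^2\le C\Delta\|h\|_2$. Hence $\|h\|_2^2\le C(\|h_0\|_2^2-\|h\|_2^2)$, which is the claim. ∎

**Theorem 7.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/2]$ and $\ell=\log(a/\delta)$, and assume A1 with $b=C_0\sqrt\ell$. Then*
$$\|\gamma K^k-\varpi\|_{\rm TV}\le\delta$$
*for an integer $k\in[\ell,C\ell^2]$ that depends only on $a$ and $\delta$.*

*Proof.* Gaussian concentration gives $\operatorname{KL}(\gamma|\varpi)\le G^2/2$. By Proposition 2, $\operatorname{KL}(\gamma K^j|\varpi)\le Ca^2$ for all $j$.

We first show that, for some $J=O(\ell)$ with $J\ge\ell$,
$$\operatorname{KL}(\mu|\varpi)\le Ce^{2\ell}\quad\Longrightarrow\quad\|\mu K^J-\varpi\|_{\rm TV}\le1/4.\tag{8}$$
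By Proposition 2, $O(\ell)$ epochs reduce the relative entropy to $O(\ell)$. By Markov's inequality for the positive part of the log-density, the resulting law is within $1/16$ of a law $\mu'\le e^{O(\ell)}\varpi$. By Proposition 6, a further $O(\ell)$ uncapped epochs bring $\mu'$ within $1/16$ of $\varpi$. None of these constants depends on $C_0$. For $C_0$ large, Lemma 1c) shows that the cap changes the last law by at most $1/8$. This proves (8). The same lemma gives $\|\varpi K^J-\varpi\|_{\rm TV}\le\delta/4$.

Let $\mu_i=\gamma K^{iJ}$ and $t_i=\|\mu_i-\varpi\|_{\rm TV}$. Write $\mu_i-\varpi=t_i(\mu^+-\mu^-)$, with probability measures $\mu^+\le\mu_i/t_i$ and $\mu^-\le\varpi/t_i$. If $t_i\ge\delta/4$, then
$$\operatorname{KL}(\mu^\pm|\varpi)\le\log(1/t_i)+\{\operatorname{KL}(\mu_i|\varpi)+1\}/t_i\le Ce^{2\ell},$$
so (8) applies to both $\mu^+$ and $\mu^-$. In all cases, therefore,
$$t_{i+1}\le\max(t_i/2,\delta/4)+\delta/4.$$
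It follows that $t_i\le2^{-i}+\delta/2$. Take $k=J\lceil\log_2(2/\delta)\rceil$. ∎

## 4 Optimal complexity in the setting of SSGLD

We now work under the hypotheses of [12, Section 4.1].

**A2.** *The potential $U$ is convex and $M$-Lipschitz, and $e^{-U}$ is integrable. There is a measurable map $\Theta$ such that, for all $x$,*
$$\mathbb E_Z\Theta(x,Z)\in\partial U(x),\qquad\mathbb E_Z\|\Theta(x,Z)-\mathbb E_Z\Theta(x,Z)\|^2\le D^2.$$

**A3.** *A2 holds, and $\|\Theta(x,Z)-\mathbb E_Z\Theta(x,Z)\|\le D$ for all $x$ and $Z$.*

A *sampler with budget $n$* knows $d,M,D,R,\delta$ and receives one draw $X_0\sim\mu_0$. It makes at most $n$ adaptive queries and then outputs a point. A query at $x$ returns $\Theta(x,Z)$ for a fresh, hidden $Z$. The sampler is *$\delta$-accurate* if its output law is within total variation distance $\delta$ of $\pi$ whenever $W_2(\mu_0,\pi)\le R$. SSGLD, stopped at a random iterate, is a sampler in this sense. A similar single-draw model is used in [28] for smooth targets.

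### 4.1 Upper bound

**Theorem 8.** *Let $R>0$, $\delta\in(0,1/2]$ and $L=\log\{(2+MR+DR)/\delta\}$. Under A2 there is, in every dimension, a $\delta$-accurate sampler with budget*
$$CL^5\left(1+\frac{MR}\delta+\frac{D^2R^2}{\delta^3}\right).$$
*Under A3, $\delta^3$ can be replaced by $\delta^2$.*

*Proof.* We take a single long step of the proximal sampler [16]. Let $T=R/\delta$, and let $\bar X$ be $X_0$ plus an independent $\mathcal N(0,T^2\mathrm{Id})$ vector. Set
$$f(x)=U(\bar X+Tx),\qquad\Gamma(x,Z)=T\,\Theta(\bar X+Tx,Z),$$
so that $G=MT$ and $\sigma=DT$.

If $X_0\sim\pi$ and $x$ is drawn exactly from the corresponding $\varpi$, then $\bar X+Tx\sim\pi$ by Bayes' rule. Replacing $\pi$ by $\mu_0$ changes the law of $\bar X$ in total variation by at most $W_1(\mu_0,\pi)/(T\sqrt{2\pi})\le2\delta/5$.

To draw $x$, run the $k$ epochs of Theorem 7 with accuracy $\delta/5$, ignoring any answer with $\|\Gamma\|>a$. The number of queries is dominated by a Poisson variable with mean $4abk$. Stop if it would exceed $8abk$. This has probability at most $e^{-abk}\le\delta/5$.

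Under A3, take $a=C(1+G+\sigma^2)L^{1/2}$ with $C$ large. Then A1 holds and $bk=O(L^{5/2})$, which proves the second claim.

Under A2, we compare the oracle with a bounded unbiased one, used only in the analysis. At a given $x$, put
$$\Delta=\Gamma-g,\qquad B=a/2,\qquad m=\mathbb E_Z\big[\Delta\mathbf 1_{\|\Delta\|>B}\big],$$
so that $\|m\|\le\sigma^2/B$. With probability $\|m\|/(B+\|m\|)$, the new oracle returns $g+Bm/\|m\|$. Otherwise it returns $g+\Delta\mathbf 1_{\|\Delta\|\le B}$.

This oracle has mean $g$, variance at most $2\sigma^2$, and norm at most $G+B\le a$. It differs from $\Gamma$ with probability at most $8\sigma^2/a^2$. The two runs therefore differ with probability at most $32bk\sigma^2/a$. Take $a=C(1+G+\sigma^2/\delta)L^{5/2}$ with $C$ large. Then this probability is at most $\delta/5$, and the new oracle satisfies A1. The four errors add up to $\delta$, and $8abk$ is at most the stated budget. ∎

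Each query comes with $O(d)$ further arithmetic operations. Averaging $m$ queries at the same point divides $D^2$ by $m$. Minibatches therefore reduce the number of sequential rounds linearly, down to order $MR/\delta$ up to logarithms. Non-smooth minimization in high dimension admits no such speed-up [3].

### 4.2 Lower bounds

**Theorem 9.** *There are absolute constants $c,C$ such that the following holds for $\delta\le10^{-3}$ and $MR\ge C\delta$. Consider a $\delta$-accurate sampler with budget $n$.*

*a) In dimension $d=\lfloor MR/(57\delta)\rfloor-1$ we have $n\ge cMR/\delta$, even if each query returns an exact subgradient and the value of $U$.*

*b) In dimension $1$ we have $n\ge cD^2R^2/\delta^3$ under A2, and $n\ge cD^2R^2/\delta^2$ under A3.*

*Proof.* See Section 6.4. ∎

Theorems 8 and 9 give the last two rows of Table 1. In part a), the initial law is wrong in one unknown coordinate out of $d$, and a query examines essentially one coordinate. Part b) adapts the testing arguments of [5, 6] to a Wasserstein warm start.

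## 5 Discussion

The rate that SSGLD inherits from convex optimization is not the complexity of the sampling problem. In that complexity, non-smoothness costs $MR/\delta$, while noise costs $D^2R^2/\delta^3$ or $D^2R^2/\delta^2$ according to its tails.

Three points remain open. First, the bounds differ by logarithmic factors, and we have not tried to make the constants practical. Second, the result is in total variation, and we have not determined the optimal rate in Kullback–Leibler divergence. Third, Theorem 9a) uses the fact that $\mu_0$ is seen only through one draw. A smaller complexity may be possible when $\mu_0$ is known explicitly, for example when it is a point mass.

## 6 Postponed proofs

### 6.1 Proof of Lemma 1

The norm $\|(x,w)\|$ grows at speed at most $a$ along the flow, and by at most $\xi$ at a bounce. The uncapped intensity is at most $2a\|w\|$. On a bounded time interval it therefore grows at most linearly in the number of bounces, almost surely. This excludes explosion.

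For the capped process, let
$$\omega(u)=(u-b)_+/b,\qquad c_b=\sqrt{2\pi}\int\min(u_+,b)\,e^{\omega(u)}\,d\gamma(u).$$
Then
$$1\le c_b\le1+e^{-b^2/2}\int_0^\infty be^{s/b-bs}ds\le1+2e^{-b^2/2}.$$
Let $u_i$ be the value of $u$ at the bounce occurring at time $t_i$, and define
$$\log\mathcal W_t=\sum_{t_i\le t}\{\omega(u_i)-\log c_b\}-\int_0^t\mathbb E_Z\big[\|N\|(u-b)_+\big]ds .$$
For the uncapped process set $\mathcal W_t=1$. Writing $\mathbf X_t$ for the state, we claim that in both cases
$$\int\mathbb E_{\mathbf x}[\mathcal W_t\,\Phi(\mathbf X_t)]\,\mathfrak m(d\mathbf x)\le\int\Phi\,d\mathfrak m\qquad\text{for all }\Phi\ge0.\tag{9}$$

Put $\lambda^\pm=\mathbb E_Z[\|N\|u_\pm]$. Between bounces, weighted mass follows the flow and is lost at rate $\lambda^+$. Let $S_t$ be this evolution of measures. Let $\mathcal J$ map a measure to the rate at which bounces deposit weighted mass.

Fix $x$ and $Z$. Under $\gamma$, the variable $u$ is standard normal and independent of the rest of $w$. Weighted bounces thus have total rate $\|N\|/\sqrt{2\pi}$, and the new value of $u$ has density $u_-e^{-u^2/2}$. It follows that $\mathcal J\mathfrak m=\lambda^-\mathfrak m$.

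The flow preserves volume. Along it, the logarithm of the Lebesgue density of $\mathfrak m$ has derivative $-\langle g,v\rangle+a\zeta=\lambda^--\lambda^+$ almost everywhere. Variation of constants gives
$$\mathfrak m=S_t\mathfrak m+\int_0^tS_{t-s}\mathcal J\mathfrak m\,ds .$$
Let $m_t^j$ be the weighted law at time $t$, started from $\mathfrak m$ and restricted to paths with fewer than $j$ bounces. Then $m_t^0=0$, and decomposing at the last bounce gives
$$m_t^{j+1}=S_t\mathfrak m+\int_0^tS_{t-s}\mathcal Jm_s^j\,ds.$$
By induction $m_t^j\le\mathfrak m$, which proves (9). For the uncapped process and $\mathfrak m=\varpi\otimes\gamma$, both sides of (9) define probability measures. This proves a).

For b), the density $p_t$ exists by (9), because $\mathcal W_t>0$. Taking $\Phi=p_t$ gives $\mathbb E[\mathcal W_t\,p_t(\mathbf X_t)/p_0(\mathbf X_0)]\le1$. By Jensen's inequality, the entropy increases by at most $-\mathbb E\log\mathcal W_t$. The integral in $\log\mathcal W_t$ is the compensator of $\sum\omega(u_i)$, and at most $4ab$ bounces are expected. Hence
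$$-\mathbb E\log\mathcal W_t\le4ab\log c_b\le8abe^{-b^2/2}\le1.$$

For c), mark each uncapped bounce with probability $(u-b)_+/u_+$. The two processes can be coupled so that they agree until the first mark. The law of the uncapped process stays below $B\,\varpi\otimes\gamma$. So the expected number of marks in $j$ epochs is at most $4jaB\int(u-b)_+d\gamma\le4jaBe^{-b^2/2}$. ∎

### 6.2 Proof of Lemma 3

In this proof, implied constants may depend on everything except $t$ and the small parameter $s$. Let $\phi_\pm(t)=W_2^2(q_t\pm sw_t,\nu)$. Lemma 10 in Appendix A gives
$$\phi_+(t)+\phi_-(t)-2\phi(t)\le s^2\{4I_t+2\mathscr H(\nu)-\mathscr H(q_t+sw_t)-\mathscr H(q_t-sw_t)\}.\tag{10}$$

It remains to compare free flight with the process. We have $q_{t+s}=q_t+sw_t+r_+$ and $q_{t+s}-sw_{t+s}=q_t-r_-$, where
$$r_+=\int_t^{t+s}(t+s-\alpha)\,dw_\alpha,\qquad r_-=\int_t^{t+s}(\alpha-t)\,dw_\alpha .$$
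Let $P$ be the number of Poisson points in $(t,t+s]$, and attach a variable $\xi_i$ to each. These variables are independent of the past at time $t$, and
$$\|r_\pm\|=O\Big(s(s+P)\Big\{1+\|(x_t,w_t)\|+\sum_{i\le P}\xi_i\Big\}\Big).\tag{11}$$
In particular $\mathbb E\|r_\pm\|^2=O(s^3)$.

Let $q'$ be the image of $q_t+sw_t$ under the optimal map to $\nu$. It is measurable at time $t$, so $dw_\alpha$ may be replaced by $\mathsf F\,d\alpha$ in $\mathbb E\langle q_t+sw_t-q',r_+\rangle$. Coupling $q_{t+s}$ with $q'$ gives
$$\phi(t+s)-\phi_+(t)\le2\int_t^{t+s}(t+s-\alpha)A_\alpha\,d\alpha+O(s^3).\tag{12}$$

Next, let $\psi$ be a Brenier potential from $\rho_t$ to $\nu$. Since $\nu$ has compact support, $\psi$ can be taken convex and Lipschitz on $\mathbb R^{d+1}$, with a constant independent of $t$. Kantorovich duality gives
$$\phi_-(t+s)-\phi(t)\ge\mathbb E\big[\|q_t-r_-\|^2-2\psi(q_t-r_-)-\|q_t\|^2+2\psi(q_t)\big].$$
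Put $\mathcal D=\psi(q_t-r_-)-\psi(q_t)+\langle\nabla\psi(q_t),r_-\rangle$. Using the martingale property with $q'=\nabla\psi(q_t)$, we obtain
$$\phi(t)-\phi_-(t+s)\le2\int_t^{t+s}(\alpha-t)A_\alpha\,d\alpha+O(s^3)+2\,\mathbb E\mathcal D.\tag{13}$$

Now $\psi$ is differentiable $\rho_t$-almost everywhere. Hence $0\le\mathcal D\le\|r_-\|\,\epsilon(q_t,\|r_-\|)$, where $\epsilon$ is bounded and $\epsilon(q,r)$ decreases to $0$ as $r\downarrow0$ for almost every $q$. Apply (11) separately on $\{P=0\}$, $\{P=1\}$ and $\{P\ge2\}$. By dominated convergence, $s^{-2}\mathbb E\mathcal D$ is uniformly bounded and tends to $0$ for each $t$.

Add (10) and (12) at time $t$ to (13) at time $t-s$. The left-hand sides sum to $\phi(t+s)+\phi(t-s)-2\phi(t)$. Divide by $s^2$, integrate against a nonnegative test function on $(0,2)$, and let $s\to0$. Bounded second moments give a uniform lower bound on $\mathscr H(q_t\pm sw_t)$, so Fatou's lemma and lower semicontinuity apply. We obtain, in the sense of distributions,
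$$\phi''\le2\{2I_t+\mathscr H(\nu)-\mathscr H(\rho_t)+A_t\}.$$
The function $\phi$ is continuous. Since $w_0$ is centered and independent of $q_0$, (12) gives $\phi(s)\le\phi(0)+O(s^2)$. Integrating twice proves the lemma. ∎

### 6.3 Proof of Lemma 5

Let $f_j$ be mollifications of $f$. They are smooth, convex and $G$-Lipschitz, they converge uniformly to $f$, and $\nabla f_j\to g$ almost everywhere. Let $\varpi_j$ be the corresponding targets, so that $\varpi_j/\varpi\to1$ uniformly. Set $\bar N_j=(\nabla f_j,-a)$.

On $\mathbb R^{d+1}$ define $\Pi\propto e^{-V}$ by
$$V(x,y)=\|x\|^2/2+ay+\mathsf E,\qquad\mathsf E=\exp\{(f_j(x)-ay)/2\}.$$
Under $\Pi$, the variable $x$ has law $\varpi_j$, and $\mathsf E$ is independent of $x$ with density $te^{-t}$. In particular $\mathbb E[1/\mathsf E]=1$.

Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. For a smooth convex $V$, the space $\mathcal L(C_c^\infty)$ is dense among the mean-zero functions in $L^2(\Pi)$ [9]. Choose $\psi\in C_c^\infty$ with $\|\mathcal L\psi-h+\varpi_j(h)\|_{L^2(\Pi)}\le1/j$. The integrated Bochner formula and the convexity of $f_j$ give
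$$\int(\mathcal L\psi)^2d\Pi\ge\int\Big\{\|\nabla^2\psi\|^2+\|\nabla_x\psi\|^2+\frac{\mathsf E}4\langle\bar N_j,\nabla\psi\rangle^2\Big\}d\Pi .$$

Set
$$\beta^j(x)=\mathbb E_\Pi[\nabla\psi\,|\,x]=\mathbb E\,\nabla\psi\big(x,(f_j(x)-2\log\mathsf E)/a\big).$$
Testing against functions of $x$ shows that $\operatorname{div}_{\varpi_j}\beta_1^j=\mathbb E_\Pi[\mathcal L\psi\,|\,x]$. The Cauchy–Schwarz inequality and $G\le a$ give, in $L^2(\varpi_j)$,
$$\|\beta_1^j\|_2\le\|\mathcal L\psi\|_2,\qquad\|\nabla\beta^j\|_2\le\sqrt2\,\|\mathcal L\psi\|_2,\qquad\|\langle\bar N_j,\beta^j\rangle\|_2\le2\|\mathcal L\psi\|_2 .$$
The identity $a\beta_2^j=\langle\nabla f_j,\beta_1^j\rangle-\langle\bar N_j,\beta^j\rangle$ then gives $\|\beta_2^j\|_2\le3\|\mathcal L\psi\|_2$.

Take a weak limit point $\beta$ in $H^1(\varpi)$. The weak form of the divergence equation passes to the limit. So do the bounds, since $\bar N_j\to\bar N$ boundedly and almost everywhere. ∎

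### 6.4 Proof of Theorem 9

**a)** For $\vartheta\in\mathbb R^d$, let
$$m_\vartheta(x)=\max\{0,x_1-\vartheta_1,\dots,x_d-\vartheta_d\},\qquad U_\vartheta(x)=(d+1)m_\vartheta(x)-\sum_ix_i .$$
This potential is convex and $(d+1)$-Lipschitz. The oracle reveals $m_\vartheta(x)$ and the first index attaining the maximum, which determine the value and a subgradient.

Let $E_0,\dots,E_d$ be independent standard exponential variables. Integrating out $E_0$ shows that the target $\pi_\vartheta$ is the law of $(\vartheta_i+E_0-E_i)_{1\le i\le d}$. Put $\eta=40\delta$, and let $\mu_\vartheta^j$ be the law obtained by multiplying $E_j$ by $1+\eta$. Then $W_2(\mu_\vartheta^j,\pi_\vartheta)\le\sqrt2\eta$. After dilating space by $(d+1)/M$, both $\pi_\vartheta$ and $\mu_\vartheta^j$ are admissible initial laws, by the choice of $d$. We keep the undilated coordinates.

Let $\psi(t)=1-e^{-t}$ and $S_j(x)=m_\vartheta(x)-x_j+\vartheta_j\ge0$. Under $\pi_\vartheta$ we have $S_j\le E_j$. So $\psi(S_j)$ has a mean $\bar\psi\le1/2$, which does not depend on $\vartheta$. From now on $S_j$ is evaluated at the output of the sampler. By accuracy, $\mathbb E\psi(S_j)$ is within $\delta$ of $\bar\psi$ for both initial laws.

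Draw $\vartheta$ uniformly from a large cube, and let $B=\vartheta-(E_1,\dots,E_d)$. The input is then $X_0=B+E_0(1,\dots,1)$. If the cube is large enough, then for either initial law the experiment is within total variation $\delta$ of one in which $B$ is uniform on the cube and independent of all the $E_i$. We work in this modified experiment, with $\vartheta=B+(E_1,\dots,E_d)$.

Changing the initial law to $\mu_\vartheta^j$ amounts to reweighting by $w(E_j)$, where $w(t)=(1+\eta)^{-1}e^{\eta t/(1+\eta)}$. Hence, for every $j$,
$$\mathbb E\psi(S_j)\le\tfrac12+2\delta,\qquad\mathbb E[(w(E_j)-1)\psi(S_j)]\le4\delta.\tag{14}$$

Count the output as query number $n+1$. Consider the auxiliary run, with the same input and randomness, in which term $j$ is deleted from the maximum. Let $x^t$ and $m^t$ be its queries and values, and set
$$\tau_j=\max_{t\le n+1}(x_j^t-B_j-m^t)_+ .$$
The auxiliary run is independent of $E_j$, so ties with $E_j$ have probability zero. If $E_j>\tau_j$, the two runs coincide and $S_j\ge E_j-\tau_j$. If $E_j<\tau_j$, some query of the true run returns the index $j$. Since $\mathbb E\min(E_j,t)=\mathbb P(E_j<t)$, we get
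$$\sum_j\mathbb E(E_j-S_j)_+\le\sum_j\mathbb E\min(E_j,\tau_j)=\sum_j\mathbb P(E_j<\tau_j)\le n+1 .$$

Suppose that $n+1\le10^{-3}d$. Choose $j$ with $\mathbb E(E_j-S_j)_+\le10^{-3}$, and set $\Delta=\psi(S_j)-\psi(E_j)$. Then $|\Delta|\le1$ and $\mathbb E\Delta_-\le10^{-3}$, while $\mathbb E\Delta\le2\delta$ by (14). So $\mathbb E\Delta^2\le\mathbb E|\Delta|\le0.004$. Direct computation gives
$$\mathbb E[(w(E_j)-1)\psi(E_j)]=\frac\eta{2(2+\eta)},\qquad\operatorname{Var}w(E_j)=\frac{\eta^2}{1-\eta^2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[(w(E_j)-1)\psi(S_j)]\ge\frac\eta{2(2+\eta)}-\eta\sqrt{\frac{0.004}{1-\eta^2}}>\frac\eta{10}=4\delta .$$
This contradicts (14). Therefore $n+1>10^{-3}d$, which proves a).

**b)** Let $\eta=18\delta$ and $T=R/(\sqrt2\eta)$, and set
$$U_0(x)=|x|/T,\qquad U_1=(1+\eta)U_0.$$
Both potentials are $M$-Lipschitz, and $W_2(\pi_0,\pi_1)\le R$. So $\mu_0=\pi_0$ is admissible for both. The event $\{|x|>T\}$ shows that
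$$\|\pi_0-\pi_1\|_{\rm TV}\ge e^{-1}(1-e^{-\eta})\ge3\delta.$$
The two output laws must therefore differ by at least $\delta$.

Under A2, use the exact oracle $\operatorname{sign}(x)/T$ for $U_0$. For $U_1$ use $\operatorname{sign}(x)(1+\eta Z/p)/T$, where $Z$ is Bernoulli with parameter $p=\min\{1,\eta^2/(DT)^2\}$. Its variance is at most $D^2$. The two runs agree unless some $Z$ equals $1$, so $np\ge\delta$. Hence
$$n\ge\delta D^2T^2/\eta^2=cD^2R^2/\delta^3.$$

Under A3, let $m=2\eta/(DT)$, and suppose first that $m\le1$. Use the oracle $\operatorname{sign}(x)(1/T+DZ/2)$, where $Z\in\{-1,1\}$ has mean $0$ for $U_0$ and mean $m$ for $U_1$. The noise is at most $D$. The relative entropy of the second law of $Z$ with respect to the first is at most $m^2$. Pinsker's inequality gives $nm^2/2\ge\delta^2$, that is,
$$n\ge2\delta^2/m^2=cD^2R^2/\delta^2.$$
If $m>1$, the same bound holds because $n\ge1$. ∎

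## Appendix A: Entropy and transport along a free flight

Inequality (16) below extends the estimate of [12, Lemma 5] for the heat step to increments that are neither Gaussian nor independent of the position.

**Lemma 10.** *Let $X,V$ be square-integrable random vectors in $\mathbb R^k$ with $\mathscr H(X,V)<\infty$. Let $\nu$ have a finite second moment and satisfy $\mathscr H(\nu)<\infty$. Put $I=\mathbb E\operatorname{KL}(\mathrm{Law}(V|X)\,|\,\gamma)$. Then, for $s>0$,*
$$\sum_\pm W_2^2(X\pm sV,\nu)-2W_2^2(X,\nu)\le s^2\Big\{4I+2\mathscr H(\nu)-\sum_\pm\mathscr H(X\pm sV)\Big\}.$$

*Proof.* We first show that every square-integrable pair $(P,Q)$ with $\mathscr H(P,Q)<\infty$ satisfies
$$W_2^2(P,Q)\le\mathbb E\|P-Q\|^2+s^2\{2\mathscr H(P,Q)-\mathscr H(P)-\mathscr H(Q)+k\log(2\pi s^2)\}.\tag{15}$$
This is a known lower bound on the entropic transport cost; compare [11]. We derive it from the Davies–Gaffney inequality [10], which states that for Borel sets $A,B\subset\mathbb R^n$ of finite volume,
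$$\int_A\int_B(2\pi s^2)^{-n/2}e^{-\|p-q\|^2/(2s^2)}\,dq\,dp\le\sqrt{|A|\,|B|}\;e^{-\operatorname{dist}(A,B)^2/(2s^2)}.$$

Fix $\iota>0$. By duality there are bounded continuous $\alpha,\beta$ with $\alpha(p)+\beta(q)\le\|p-q\|^2$ and $\mathbb E\alpha(P)+\mathbb E\beta(Q)\ge W_2^2(P,Q)-\iota$. Let $A\subset(\mathbb R^k)^m$ be the set on which the empirical means of $\alpha$ and of the log-density of $P$ are within $\iota$ of their expectations. Define $B$ in the same way for $\beta$ and $Q$. Then
$$|A|\le e^{m(\iota-\mathscr H(P))},\qquad|B|\le e^{m(\iota-\mathscr H(Q))},\qquad\operatorname{dist}(A,B)^2\ge m\{W_2^2(P,Q)-3\iota\}.$$

Consider the subset of $A\times B$ on which the empirical means of $\|p-q\|^2$ and of the joint log-density are also within $\iota$ of their expectations. By the law of large numbers, $m$ independent copies of $(P,Q)$ lie in it with probability at least $1/2$ when $m$ is large. Its volume is therefore at least $\frac12e^{-m(\mathscr H(P,Q)+\iota)}$. Restrict the double integral to this subset, take logarithms and divide by $m$. Letting $m\to\infty$ and then $\iota\to0$ gives (15).

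Now let $Q$ be the image of $X$ under the optimal map to $\nu$, and let $P=X\pm sV$. Since $Q$ is a function of $X$,
$$\mathscr H(P,Q)\le\mathscr H(\nu)+\mathscr H(X,V)-\mathscr H(X)-k\log s .$$
Also,
$$2I=\mathbb E\|V\|^2+2\{\mathscr H(X,V)-\mathscr H(X)\}+k\log(2\pi).$$
Substituting both into (15) gives
$$W_2^2(X\pm sV,\nu)\le W_2^2(X,\nu)\pm2s\,\mathbb E\langle X-Q,V\rangle+s^2\{2I+\mathscr H(\nu)-\mathscr H(X\pm sV)\}.\tag{16}$$
Adding the inequalities for the two signs completes the proof. ∎
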